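# CONVERGENCE AND NONCONVERGENCE OF THE PROJECTIVE SCALING ITERATES FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study Karmarkar's projective scaling algorithm for semidefinite programs with an interior feasible point and optimal value zero. Its continuous trajectories always converge. We show that its iterates need not converge, even under strict complementarity. For every large matrix order $n$ there is a strictly complementary problem on which, from the standard starting point, neither the iterates nor the dual estimates converge under any step rule whose steps are at least $K/\sqrt n$. Here $K$ is an absolute constant, and exact line search is covered. Such problems can be built so that the iterates follow, to any prescribed accuracy, any continuous vector field on a ball that points inward on the boundary. The exponent $1/2$ is sharp. Under strict complementarity, steps that are at most $10^{-3}/(\sqrt n\ln n)$ and have a divergent sum make both sequences converge from every interior point. If strict complementarity is not assumed, a sequence of steps in $(0,1)$ yields a maximal rank optimal limit on every problem exactly when it is square summable but not summable.

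*Key words.* Interior-point methods, semidefinite programming, Karmarkar's algorithm, projective scaling trajectories, convergence of iterates, dual estimates.

**1. Introduction.** Let $L$ be a subspace of the space $\mathbf S^n$ of real symmetric $n\times n$ matrices, and let $C\in\mathbf S^n$. The semidefinite version of Karmarkar's standard form is

$$\text{(P)}\qquad \min\{\langle C,X\rangle \mid X\in L,\ \operatorname{tr}X=1,\ X\succeq 0\},$$

where the optimal value is assumed to be zero. Karmarkar [8] introduced the projective scaling algorithm for the diagonal case. Nesterov and Nemirovskii [14] and Alizadeh [2] carried potential reduction over to semidefinite programming. Their theory shows that the objective value tends to zero at a polynomial rate, but does not say whether the iterates have a limit.

For linear programming, Monteiro [10] settled the continuous version of this question without nondegeneracy assumptions, building on Bayer and Lagarias [3] and Adler and Monteiro [1]. Every projective scaling trajectory converges to a point in the relative interior of the optimal face, and the dual estimates converge to the analytic center of the dual optimal face. He also showed that every point of that relative interior is the limit of some trajectory. This last fact is our starting point. It means that nothing pulls a trajectory toward any particular optimal solution, so the errors made by finite steps may accumulate along the optimal face. We ask whether the trajectories nevertheless predict what the algorithm does.

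We first recall what is known about the discrete methods. For degenerate linear programs, convergence of the affine scaling iterates was proved by Tseng and Luo [18], and Tsuchiya and Muramatsu [19] treated long steps and dual estimates. Muramatsu and Tsuchiya [12] extended the latter analysis to the projective algorithm. In semidefinite programming the central path always converges [7], and under strict complementarity its limit is the analytic center [9]. Muramatsu [11] and Muramatsu and Vanderbei [13] showed that affine scaling methods can converge to a nonoptimal point. That failure cannot occur for Karmarkar's algorithm with its usual steps. Qian, Liao and Sun [16] gave a step rule under which every accumulation point of the semidefinite affine scaling method is optimal. Bolte and Pauwels [5] obtained nonconvergent orbits for several methods from specially constructed smooth convex functions. We know of no earlier result that decides whether the iterates of Karmarkar's algorithm converge on (P).

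We prove three results. Steps are measured by their Frobenius length in the transformed space.

1. *Steps at least $K/\sqrt n$* (Theorem 4.1 and Corollary 4.1). There are strictly complementary problems on which the objective tends to zero while the iterates and dual estimates follow, to any given accuracy, a prescribed inward pointing vector field on a ball. In particular they can circle forever. One problem serves for all step rules that obey the lower bound, including exact line search.
2. *Steps at most $10^{-3}/(\sqrt n\ln n)$, with divergent sum* (Theorem 5.1). On every strictly complementary problem, the iterates converge to a relative interior point of the optimal face and the dual estimates converge to the analytic center.
3. *Problems that need not be strictly complementary* (Theorem 6.1). Steps $\alpha_k\in(0,1)$ give convergence to a relative interior point of the optimal face on every problem if and only if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

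The first two results locate the step size at which the continuous model breaks down, up to a logarithmic factor that we have not removed. All three concern the primal algorithm with known optimal value.

The mechanism behind the first result is that a straight step along a curved constraint loses slack to second order. This loss can cancel the centering effect of the algorithm forever. The iterates then stay in a thin layer along the boundary and follow a different flow, which we are able to design. Iterates that creep along a curved boundary appear in the examples of Powell [15] and Muramatsu [11]. Our construction repeats constraints, a device used by Deza, Nematollahi, Peyghami and Terlaky [6] to bend the central path. The last stage of the proof of the second result uses a matrix version of the local potential function of [19]. The sufficiency part of the third is close in spirit to [16].

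In §2 we define the algorithm and treat its trajectories. In §3 we analyze one step near a curved boundary. The three results are proved in §§4, 5 and 6.

**2. Related results.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $|\cdot|$ for the Euclidean norm of a vector. The following is assumed throughout.

ASSUMPTION 2.1. (a) *$L$ contains a positive definite matrix.*
(b) *The optimal value of* (P) *is $0$, and $\langle C,\cdot\rangle$ does not vanish identically on $L$.*

Let $\mathcal O=\{X\in L\mid X\succeq0,\ \langle C,X\rangle=0\}$ be the cone over the optimal face. By conic duality, the dual optimal face $\mathcal D=\{S\in C+L^\perp\mid S\succeq0\}$ is nonempty and compact. Only the class of $C$ modulo $L^\perp$ matters, so we take $C\succeq0$. The problem is *strictly complementary* if $X+S\succ0$ for some $X\in\mathcal O$ and $S\in\mathcal D$.

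Let $X\in L$ be positive definite, and put $Y=X^{-1}$ and $c=\langle C,X\rangle>0$. The *dual estimate* $S=S(X)$ is the unique $S\in C+L^\perp$ with $XSX\in L$ (compare Todd and Burrell [17]). Thus $D=X^{1/2}SX^{1/2}$ is the orthogonal projection of $X^{1/2}CX^{1/2}$ onto $X^{-1/2}LX^{-1/2}$, and $\operatorname{tr}D=c$. Put

$$r=\|D-(c/n)I\|,\qquad U=\frac{D-(c/n)I}{r}.$$

Since $S$ is orthogonal to $\mathcal O\ne\{0\}$, the matrix $D$ has a nonpositive eigenvalue. Also $\|D\|\le\|X^{1/2}CX^{1/2}\|\le c$. Hence

$$c/n\le r\le\|D\|\le c.\tag{2.1}$$

A step $\alpha>0$ is *admissible* if $I-\alpha U\succ0$. The algorithm replaces $X$ by

$$X^{1/2}(I-\alpha U)X^{1/2},\tag{2.2}$$

divided by its trace.

Every $\alpha<1$ is admissible. Moving a given fraction of the way to the boundary in (2.2) gives a step at least as large as that fraction. Exact line search on the potential $n\ln\langle C,X\rangle-\ln\det X$ gives $\alpha\ge1/2$. Indeed, by (2.1), the derivative of the potential along (2.2) is at most $-1+\alpha/(1-\alpha)$ for $\alpha<1$.

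The matrix (2.2) equals $X-(\alpha/r)(XSX-(c/n)X)$, and $r^2=\operatorname{tr}(XSXS)-c^2/n$. So, up to normalization, the algorithm commutes with positive scalings of $X$ and $C$ and with congruences $X\mapsto GXG^T$, $C\mapsto G^{-T}CG^{-1}$. In particular any interior starting point can be moved to $I/n$. We may also replace the normalized iterates by any positive multiples. Two such *liftings* will be useful.

LEMMA 2.1. *Let $0<\alpha<1$, $\lambda=\alpha c/(nr)\le\alpha$ and $\beta=\alpha^2/(1-\alpha)^2$. Let $X^+$ be the matrix* (2.2) *multiplied by $1-\lambda$ (lifting* I*) or by $(1+\lambda)^{-1}$ (lifting* II*). In both cases*

$$Y^+=Y+hS+E,\qquad h\ge\alpha/(2c),\quad E\succeq0.$$

(a) *In lifting* I*, $h=n\lambda/((1-\lambda)c)$ and $\langle E,X\rangle\le\beta$, so that $E\preceq\beta Y$. Moreover*

$$c^+=(1-\lambda)\Big(1-\frac{\alpha^2}{n\lambda}\Big)c\le c\exp(-2\alpha/\sqrt n).$$

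(b) *In lifting* II*, $X^+=X-hXSX$, $\|hD\|_2\le2\alpha$, $I-hD\preceq2I$ and*

$$E=h^2X^{-1/2}D(I-hD)^{-1}DX^{-1/2}.$$

PROOF. We have $\alpha U=(\alpha/r)D-\lambda I$. For (a), use

$$(I-\alpha U)^{-1}=(1-\lambda)I+(\alpha/r)D+\alpha^2U^2(I-\alpha U)^{-1}$$

and $\langle D,U\rangle=r$. For (b), note that $(I-\alpha U)/(1+\lambda)=I-hD$ with $h=\alpha/((1+\lambda)r)$, and expand $(I-hD)^{-1}$ in the same way. The bound on $h$ follows from (2.1). □

For $i\le k$ put $\tau=\sum_{i\le j<k}h_j$ and $\mathcal E=\sum_{i\le j<k}E_j$. In either lifting,

$$\langle Y_k,Z\rangle=\langle Y_i,Z\rangle+\tau\langle C,Z\rangle+\langle\mathcal E,Z\rangle\qquad(Z\in L).\tag{2.3}$$

Hence $\langle Y_k,Z\rangle$ is nondecreasing in $k$ if also $Z\succeq0$. In particular $\langle Y_0,X_k\rangle\le n$, so both lifted sequences are bounded. We shall often use the elementary fact that $Z\preceq\langle Y,Z\rangle X$ for $Z\succeq0$.

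As in [3] and [10], the projective scaling trajectories are the radial projections of the solutions of $\dot X=-XS(X)X$. The next result combines the argument of [10] with the semialgebraic argument of [7].

PROPOSITION 2.1. *The solution with $X(0)=X_0\succ0$ exists for all $t\ge0$ and satisfies $X(t)^{-1}\in Y_0+tC+L^\perp$. It converges to a point in the relative interior of $\mathcal O$.*

PROOF. Let $X(t)$ minimize $\langle Y_0+tC,X\rangle-\ln\det X$ over the positive definite matrices in $L$. The optimality condition is the stated inclusion, and differentiating it gives the differential equation. The inclusion also gives $\langle Y_0,X(t)\rangle+t\langle C,X(t)\rangle=n$. So $X(t)$ is bounded and its objective tends to $0$. A bounded semialgebraic curve has a limit as $t\to\infty$ [4]. For $Z\in\mathcal O$ we have $Z\preceq\langle X(t)^{-1},Z\rangle X(t)=\langle Y_0,Z\rangle X(t)$, so the limit has maximal rank in $\mathcal O$. □

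**3. Projective scaling steps near a curved boundary.** Let $\mathcal A_0$ and $\mathcal A_1$ be affine symmetric matrix functions of $w=(y,z)$, where $z\in\mathbf R$, of orders $n_0$ and $\nu$. For large $n$ write $n=n_0+M\nu+j$ with $1\le j\le\nu$, and set

$$\mathcal A(w)=\operatorname{diag}\big(\mathcal A_0(w),\underbrace{\mathcal A_1(w),\dots,\mathcal A_1(w)}_{M\text{ copies}},I_j\big).\tag{3.1}$$

We suppose that $\mathcal A$ is one-to-one. Let $L$ be the span of its values, and let the objective be given by $\langle C,\mathcal A(w)\rangle=z$. Because of the block $I_j$, every positive definite matrix in $L$ is a positive multiple of a unique $\mathcal A(w)$. So the algorithm can be followed in the variable $w$.

ASSUMPTION 3.1. *There are a compact set $\mathcal K$ and smooth functions $Q(y)$ and $G_0(y)$ near $\mathcal K$ with the following properties.*

(a) *For $y$ near $\mathcal K$, we have $\mathcal A_0(y,z)\succ0$ exactly when $z>Q(y)$, and then $\ln\det\mathcal A_0=\ln(z-Q(y))+G_0(y)$.*

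(b) *On $\mathcal K$ we have $Q>0$, $\nabla^2Q\succ0$ and $\mathcal A_1(y,Q(y))\succ0$.*

(c) *The vector field*

$$W=-(\nabla^2Q)^{-1}\nabla\phi,\qquad\text{where }\ \phi(y)=\nu\ln Q(y)-\ln\det\mathcal A_1(y,Q(y)),$$

*has no zero in $\mathcal K$.*

The next lemma shows that near the surface $z=Q(y)$ every admissible step is approximately an Euler step for $W$. The constants in the lemma depend only on $\mathcal A_0$, $\mathcal A_1$ and $\mathcal K$.

LEMMA 3.1. *There are $\gamma_1,\gamma_2>0$ with the following property. Let $y\in\mathcal K$, $M\ge1/\gamma_1$ and $0<\sigma:=M(z-Q(y))\le\gamma_1$. Then for every admissible step $\alpha$ there is an $s>0$ such that the next point satisfies*

$$y^+=y+s\big(W(y)+O(\sigma+1/M)\big),\tag{3.2}$$

$$\frac{\gamma_1\min(\alpha,1)\,\sigma}{\sqrt{1+M\sigma}}\le s\le\frac{\gamma_2}{\sqrt M},\tag{3.3}$$

$$\sigma+\tfrac34s-\gamma_2Ms^2\le\sigma^+\le\sigma+\tfrac32s-\gamma_1Ms^2.\tag{3.4}$$

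*Moreover, the diagonal block of $nS$ belonging to any copy of $\mathcal A_1$ equals $z\mathcal A_1(w)^{-1}+O(\sigma+1/M)$.*

PROOF. Let $X=\mathcal A(w)$, $F=-\ln\det\mathcal A$ and $P=n\ln z+F$. Let $\mathcal A'$ be the linear part of $\mathcal A$. For a direction $\xi$ put

$$H(\xi)=X^{-1/2}\mathcal A'(\xi)X^{-1/2},\qquad \bar h(\xi)=\operatorname{tr}H(\xi)/n,\qquad H^0(\xi)=H(\xi)-\bar h(\xi)I.$$

The map $H^0$ is an isomorphism onto the traceless matrices in $X^{-1/2}LX^{-1/2}$. It induces the inner product

$$\langle\xi,\xi'\rangle_w=\langle H^0(\xi),H^0(\xi')\rangle=\nabla^2F[\xi,\xi']-dF[\xi]\,dF[\xi']/n.$$

Define $\xi$ by $H^0(\xi)=I-nD/z$. Since $dP[\xi']=\langle nD/z-I,H(\xi')\rangle$, we have $\langle\xi,\cdot\rangle_w=-dP$.

Now $I-\alpha U=I+\alpha H^0(\xi)/\|\xi\|_w$. The block $I_j$ shows that $-\bar h(\xi)$ is an eigenvalue of $H^0(\xi)$. Therefore $|\bar h(\xi)|\le\|\xi\|_w$, and $1-\alpha\bar h(\xi)/\|\xi\|_w>0$ by admissibility. It follows that $w^+=w+\theta\xi$, where

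$$\theta\|\xi\|_w=\frac{\alpha}{1-\alpha\bar h(\xi)/\|\xi\|_w}\ge\frac{\alpha}{1+\alpha}.\tag{3.5}$$

Let $\Delta=z-Q(y)=\sigma/M$. Describe directions by $(\xi_y,\chi)$, where $\xi_z=\nabla Q^T\xi_y+\Delta\chi$. In these coordinates $-\ln\Delta$ has differential $-\chi$ and Hessian $\chi^2+\xi_y^T\nabla^2Q\,\xi_y/\Delta$. The remaining terms of $F$ have first and second derivatives $O(M)$ with respect to $(y,z)$. Hence the matrix of $\langle\cdot,\cdot\rangle_w$ and the vector of $dP$ are

$$\begin{pmatrix}\nabla^2Q/\Delta+O(M)&O(1)\\O(1)&1+O(1/M)\end{pmatrix},\qquad\begin{pmatrix}M\nabla\phi+O(1)\\-1+O(\sigma)\end{pmatrix}.$$

Put $\xi_y=\sigma\eta$ and divide the first block equation by $M$. We obtain

$$(\nabla^2Q+O(\sigma))\eta+O(1/M)\chi=-\nabla\phi+O(1/M),$$

$$O(\sigma)\eta+(1+O(1/M))\chi=1+O(\sigma).$$

So $\eta=W+O(\sigma+1/M)$ and $\chi=1+O(\sigma+1/M)$. With $s=\theta\sigma$ this is (3.2). Also $\|\xi\|_w^2=-dP[\xi]=O(1+M\sigma)$, so (3.5) gives the lower bound in (3.3).

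As long as $s$ is at most a small constant $s_0$, we have

$$\sigma^+=\sigma+s\chi-M\big[Q(y+s\eta)-Q(y)-s\nabla Q^T\eta\big].$$

By (b) and (c) of Assumption 3.1, the bracket lies between two positive constant multiples of $s^2$. For large $M$ the right side is therefore negative at $s=s_0$. The segment from $w$ to $w^+$ is feasible, so $s<s_0$. This proves (3.4), and $\sigma^+>0$ gives the upper bound in (3.3).

Finally, $nS=zX^{-1/2}(I-H^0(\xi))X^{-1/2}$. On each copy of $\mathcal A_1$ we have $H(\xi)=O(\sigma)$, and $\bar h(\xi)=-dF[\xi]/n=O(\sigma+1/M)$. This gives the last assertion. □

**4. The behavior of the iterates (steps at least $K/\sqrt n$).** The field $W$ is a gradient, but its potential may tend to $-\infty$ as the optimal face is approached. This leaves room for recurrent motion parallel to the face. We show that this motion is essentially arbitrary. Let $\mathbf B=\{p\in\mathbf R^d\mid|p|\le1/2\}$.

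THEOREM 4.1. *Let $f:\mathbf B\to\mathbf R^d$ be continuous, with $p^Tf(p)<0$ on the boundary of $\mathbf B$. Let $p_0\in\mathbf B$ and $\varepsilon>0$. There is a constant $K$ such that for every $n\ge K^2$ one can find:*

- *a strictly complementary problem* (P) *of order $n$ with $I\in L$, whose feasible set has dimension $2d+2$ and whose optimal face has dimension $d$;*
- *a linear-fractional map $x(\cdot)$ into $\mathbf R^d$, whose denominator is positive at interior and at optimal points, and which is one-to-one on the optimal face;*
- *a linear map $\ell:\mathbf S^n\to\mathbf R^d$;*

*such that the following hold for $X_0=I/n$ and every sequence of admissible steps $\alpha_k\ge K/\sqrt n$.*

(a) $\langle C,X_k\rangle\to0$.

(b) *There are times $0=t_0<t_1<\cdots\to\infty$ with $t_{k+1}-t_k\le\varepsilon$, and a piecewise linear curve $p:[0,\infty)\to\mathbf B$ with $p(0)=p_0$, such that $|\dot p-f(p)|\le\varepsilon$ almost everywhere and, for all $k$,*

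$$|x(X_k)-p(t_k)|\le\varepsilon,\qquad|\ell(S(X_k))-p(t_k)|\le\varepsilon.$$

PROOF. Decreasing $\varepsilon$, we may assume that $\varepsilon<1/2$ and

$$p^Tf(p)\le-\varepsilon\qquad\text{whenever }\ 1/2-\varepsilon\le|p|\le1/2.\tag{4.1}$$

*Step 1: the data.* For a unit vector $\omega=(\omega_0,\bar\omega)\in\mathbf R\times\mathbf R^d$ and for $x\in\mathbf R^d$, put

$$\pi(\omega)=2\omega_0\bar\omega,\qquad J(x)=\begin{pmatrix}0&x^T\\x&0\end{pmatrix},\qquad\text{so that }\ \omega^TJ(x)\omega=x^T\pi(\omega).$$

The map $\pi$ is a diffeomorphism from the cap $\omega_0>1/\sqrt2$ onto the open unit ball. For $\omega$ in the cap and $p=\pi(\omega)$, let $\mathcal G(p)\succ0$ be the Gram matrix of the spherical gradients $\nabla\pi_1(\omega),\dots,\nabla\pi_d(\omega)$.

The functions $1/(1+a^Tx)$ with $|a|\le1/2$ span a dense subspace of the continuous functions on $\mathbf B$. Indeed, differentiating in $a$ at $a=0$ shows that the closed span contains every monomial. So there are finitely many pairs $(a_l,g_l)\in\mathbf R^d\times\mathbf R^d$, with $|a_l|\le1/2$, such that

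$$g(x)=\sum_l\frac{g_l}{1+a_l^Tx}\qquad\text{satisfies}\qquad|\mathcal G(p)g(p)-f(p)|\le\varepsilon/4\ \text{ on }\mathbf B.$$

We add to the list the $2d$ pairs $(0,\pm e_i)$, where $e_i$ are the unit coordinate vectors. This does not change $g$. Choose $\varepsilon'\in(0,\varepsilon)$ so that

$$|\mathcal G(p)g(x)-f(p)|\le\varepsilon/2\qquad(p\in\mathbf B,\ |x-p|\le\varepsilon').\tag{4.2}$$

Since $|g_l|I-J(g_l)\succeq0$, we can write it as $\sum_{i=0}^db_{li}b_{li}^T$. Then

$$\psi(x,\omega):=\sum_{l,i}\frac{(b_{li}^T\omega)^2}{1+a_l^Tx}=\sum_l\frac{|g_l|}{1+a_l^Tx}-g(x)^T\pi(\omega).\tag{4.3}$$

Let $\kappa$ be the reciprocal of a large integer. The variables are $y=(x,u)\in\mathbf R^d\times\mathbf R^{d+1}$ and $z$. With $I=I_{d+1}$, set

$$\mathcal A_0=\begin{pmatrix}z&u^T&0\\u&I-\kappa J(x)&\sqrt{\kappa/2}\;x^T\otimes I\\0&\sqrt{\kappa/2}\;x\otimes I&I_{d(d+1)}\end{pmatrix}.$$

Let $\mathcal A_1$ be block diagonal. It has $\kappa^{-2}$ copies of the first block below, and one copy of the second for each pair of indices $(l,i)$:

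$$\begin{pmatrix}1&\sqrt{(d+1)\kappa}\;x^T\\\sqrt{(d+1)\kappa}\;x&I_d\end{pmatrix},\qquad\begin{pmatrix}1+a_l^Tx&\kappa\,b_{li}^Tu\\\kappa\,b_{li}^Tu&z\end{pmatrix}.$$

Form (3.1). Let $C$ be the diagonal matrix that averages the diagonal entries equal to $z$.

The matrix $\mathcal A(0)$ is diagonal, with zeros in exactly those positions. Thus $\mathcal A(0)\in\mathcal O$ and $\mathcal A(0)+C\succ0$. So Assumption 2.1 and strict complementarity hold.

An element of $L$ has the form $x_0\mathcal A(0)+\mathcal A'(x,u,z)$. On $\mathcal O$ we have $z=0$ and hence $u=0$. If also $x_0=0$, then $x=0$. So $x(X)=x/x_0$ is defined and one-to-one on the optimal face, and its image contains a neighborhood of $0$. This gives the stated dimensions.

*Step 2: the field $W$.* In this step the constants in $O(\cdot)$ do not depend on $\kappa$. Taking Schur complements gives (a) of Assumption 3.1, with

$$Q=u^TA(x)^{-1}u,\qquad A(x)=I-\kappa J(x)-\tfrac\kappa2|x|^2I.$$

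Use the coordinates $(x,v)$, where $v=A(x)^{-1}u$. Write $\omega=v/|v|$ and $p=\pi(\omega)$, and let $\mathcal K=\{|x|\le1,\ |v|=1\}$. We have

$$Q=v^TAv=|v|^2\big(1-\kappa x^Tp-\tfrac\kappa2|x|^2\big).$$

Differentiate $dQ=2v^Tdu-v^T(dA)v$ once more and use $du=A\,dv+(dA)v$. This shows that the Hessian of $Q$ with respect to $(x,u)$ is the quadratic form

$$\kappa|v|^2|dx|^2+2\,dv^TA\,dv.\tag{4.4}$$

So (b) of Assumption 3.1 holds for small $\kappa$.

Let $\Lambda=(d+1)\kappa^{-2}+O(1)$ be the order of $\mathcal A_1$ minus the number of blocks of the second kind. Then

$$\phi=\Lambda\ln Q+\phi_1(x)+\kappa^2\phi_2(x,\omega),$$

where

$$\phi_1=-\kappa^{-2}\ln\big(1-(d+1)\kappa|x|^2\big)-\sum_{l,i}\ln(1+a_l^Tx),$$

$$\kappa^2\phi_2=-\sum_{l,i}\ln\Big(1-\frac{\kappa^2(b_{li}^Tu)^2}{(1+a_l^Tx)Q}\Big).$$

Here $\nabla\phi_1=\Lambda\kappa(2x+O(\kappa))$. Also $u/\sqrt Q=\omega+O(\kappa)$ in the $C^1$ norm, so $\phi_2=\psi+O(\kappa)$ in the $C^1$ norm.

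The field $W$ is the negative gradient of $\phi$ in the metric (4.4). Let a dot denote the derivative along $W$. On $\mathcal K$ we find

$$\dot x=-\kappa^{-1}\partial_x\phi=-\Lambda\big(x-p+O(\kappa)\big),$$

$$\dot v=-\tfrac12A^{-1}\partial_v\phi=-\frac{\Lambda}{Q}v-\frac{\kappa^2}2\big(\nabla_\omega\psi+O(\kappa)\big).$$

The first term of $\dot v$ is radial and does not move $\omega$. Hence $(\ln|v|)^{\textstyle\cdot}=-\Lambda(1+O(\kappa))$, which proves (c) of Assumption 3.1. When $\omega$ is in the cap and $p\in\mathbf B$, formula (4.3) gives

$$\dot p=\frac{\kappa^2}2\big(\mathcal G(p)g(x)+O(\kappa)\big),\qquad\dot x-\dot p=-\Lambda\big(x-p+O(\kappa)\big).\tag{4.5}$$

Fix $\kappa$ so that the $O(\kappa)$ terms in (4.5), in $(\ln|v|)^{\textstyle\cdot}$ and in (4.10) below are at most $\varepsilon'/8$.

*Step 3: an invariant region.* From now on constants may depend on $\kappa$. For $\mu>0$, the map $(x,u,z)\mapsto(x,\mu u,\mu^2z)$ acts on $\mathcal A$ by a diagonal congruence and multiplies the objective by $\mu^2$. So it commutes with the algorithm. It leaves unchanged $x$, $\omega$, the quantity

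$$\sigma=M(z-Q)/|v|^2,$$

and the diagonal entries of $S$ in the positions of $z$. We may therefore rescale to $|v|=1$ before each step.

Consider the region in which $\omega$ is in the cap and

$$p\in\mathbf B,\qquad|x-p|\le\varepsilon',\qquad0<\sigma\le\sigma_0.\tag{4.6}$$

We choose $\sigma_0$ small and then $K$ large. Note that $M\ge n/(2\nu)\ge K^2/(2\nu)$ is then large too.

Suppose that the $k$th iterate satisfies (4.6). Apply Lemma 3.1 and call the resulting number $s_k$. Rescaling afterwards multiplies $\sigma^+$ by $1+O(s_k)$, so (3.4) gives

$$\sigma_k+\tfrac12s_k-\gamma_2Ms_k^2\le\sigma_{k+1}\le\sigma_k+2s_k-\gamma_1Ms_k^2.\tag{4.7}$$

If $\sigma_k\le\sigma_0/2$, then $\sigma_{k+1}\le\sigma_k+1/(\gamma_1M)\le\sigma_0$. If $\sigma_k>\sigma_0/2$, then (3.3) gives

$$\gamma_1Ms_k\ge\tfrac12\gamma_1^2\min(\alpha_k,1)\sqrt{\sigma_0M}\ge\tfrac12\gamma_1^2K\sqrt{\sigma_0/(2\nu)}\ge2,$$

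so $\sigma_{k+1}\le\sigma_k$. This is where steps of order at least $n^{-1/2}$ are needed.

By (3.2) and (3.3), the increments of $x$, $p$ and $\ln|v|$ equal $s_k$ times their derivatives along $W$, up to an error $s_kO(\sigma_0+M^{-1/2})$. Put $t_{k+1}-t_k=\kappa^2s_k/2$. Then (4.2) and (4.5) give

$$\Big|\frac{p_{k+1}-p_k}{t_{k+1}-t_k}-f(p_k)\Big|\le\tfrac34\varepsilon,\tag{4.8}$$

$$|x_{k+1}-p_{k+1}|\le(1-\Lambda s_k)|x_k-p_k|+\Lambda s_k\varepsilon'\le\varepsilon',$$

$$\ln|v_{k+1}|\le\ln|v_k|-\Lambda s_k/2.\tag{4.9}$$

Since $s_k=O(M^{-1/2})$ is small, (4.1) and (4.8) give $p_{k+1}\in\mathbf B$, and $\omega_{k+1}$ stays in the cap. So the region (4.6) is invariant.

*Step 4: conclusion.* Start at a point of (4.6) with $x=p=p_0$. We claim that $s_k$ does not tend to $0$. If it did, (4.7) would make $\sigma_k$ eventually increasing, and then (3.3) would bound $s_k$ away from $0$. Hence $\sum s_k=\infty$ and $t_k\to\infty$.

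By (4.9), $v_k\to0$, so $z_k\to0$. This proves (a). Let $p(t)$ interpolate the points $p_k$ linearly. By (4.8) and the uniform continuity of $f$, we have $|\dot p-f(p)|\le\varepsilon$ when $K$ is large.

It remains to define $\ell$. Fix one copy of $\mathcal A_1$. Let $\ell_i^\pm(S)$ be the sum of the $(2,2)$ entries of $nS$ in the $d+1$ blocks that come from the pair $(0,\pm e_i)$. In such a block, the $(2,2)$ entry of $z\mathcal A_1^{-1}$ is $(1-\kappa^2(b^Tu)^2/z)^{-1}$, where $b$ is the corresponding vector $b_{li}$. The numbers $(b^T\omega)^2$ sum to $1\mp\pi_i(\omega)$. So Lemma 3.1 gives

$$\ell(S):=\frac{\ell^-(S)-\ell^+(S)}{2\kappa^2}=p+O(\kappa)+O_\kappa(\sigma_0+1/M),\tag{4.10}$$

where only the last constant depends on $\kappa$. This proves (b). Finally, a congruence moves the starting point to $I/n$. □

COROLLARY 4.1. *There is an absolute constant $K$ such that, for every $n\ge K^2$, some strictly complementary problem* (P) *of order $n$ with a six-dimensional feasible set has the following property. Starting from $I/n$, and for every sequence of admissible steps $\alpha_k\ge K/\sqrt n$, the objective tends to $0$, but neither $X_k$ nor $S(X_k)$ converges.*

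*For large $n$ this covers exact line search, any given fixed step in $(0,1)$, and any given fraction of the distance to the boundary.*

PROOF. Take $d=2$, $|p_0|=1/4$, $\varepsilon=1/200$ and

$$f(p)=(-p_2,p_1)+(1/16-|p|^2)p.$$

On the circle $|p|=1/8$ the radial component of $f$ is $3/512>\varepsilon$, so $|p(t)|\ge1/8$ for all $t$. The angular velocity of $p(t)$ is then at least $1-8\varepsilon$. Hence neither $x(X_k)$ nor $\ell(S(X_k))$ converges. A limit of $X_k$ would be optimal, and $x(\cdot)$ is continuous at optimal points. So $X_k$ has no limit.

The last sentence follows from the lower bounds on steps in §2. The exact line search is well defined here because, by Lemma 3.1, each search segment stays away from $z=0$. □

OBSERVATION 4.1. The region (4.6) has nonempty interior, so the nonconvergence holds on an open set of starting points. By Proposition 2.1, the continuous trajectory through each of these points converges.

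**5. The behavior of the iterates (steps at most $10^{-3}/(\sqrt n\ln n)$).** We now show that the exponent of $n$ in Corollary 4.1 cannot be improved.

THEOREM 5.1. *Let* (P) *be strictly complementary. Suppose that $0<\alpha_k\le10^{-3}/(\sqrt n\ln n)$ and $\sum\alpha_k=\infty$. Then, from any interior starting point, $X_k$ converges to a point in the relative interior of the optimal face, and $S(X_k)$ converges to the analytic center of $\mathcal D$.*

We begin with a normalization. Split the indices into sets $B$ and $N$, of sizes $b$ and $m$. Choose the basis so that some $X^\circ\in\mathcal O$ equals $\operatorname{diag}(X^\circ_B,0)$ with $X_B^\circ\succ0$, and the elements of $\mathcal D$ have the form $\operatorname{diag}(0,S_N)$. The analytic center $S^a$ is the element that maximizes $\det S_N$.

The optimality condition for $S^a$ says that some $Z\in L$ has $Z_N=(S_N^a)^{-1}$. After adding a multiple of $X^\circ$, we have $Z\succ0$. Factor $Z=GG^T$ with $G$ block upper triangular, apply the congruence by $G^{-1}$, and replace $C$ by $S^a$. We may thus assume that

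$$I\in L,\qquad C=S^a=\operatorname{diag}(0,I_m),\qquad c=\operatorname{tr}X_N.$$

Let $L_B$ be the subspace of matrices in $L$ supported on the $B\times B$ block. It is the span of $\mathcal O$. Below, $Y_B$ and $Y_N$ denote blocks of $Y=X^{-1}$, and the constants in $O(\cdot)$ may depend on the problem and the starting point. Define the scale invariant quantities

$$\delta=\operatorname{tr}Y_B\sqrt{c\operatorname{tr}X},\qquad\Theta=m\ln(c/m)+\ln\det Y_N.$$

LEMMA 5.1. (a) *$c_k\operatorname{tr}Y_k\le5n^2$ for all large $k$.*

(b) *$\delta_k\to0$ and $\sum\alpha_k\delta_k<\infty$.*

(c) *For $X=X_k$ with $k$ large, there are $\check X\in L_B$ and $\hat X\in L$ with $\hat X_N=X_N$ such that*

$$\|\check X_B-X_B\|\operatorname{tr}Y_B=O(\delta),\qquad\|Y^{1/2}(\hat X-\operatorname{diag}(0,X_N))Y^{1/2}\|=O(\delta).$$

PROOF. Use lifting I, and put $\rho=\lambda+\alpha^2/(n\lambda)$. Then $2\alpha/\sqrt n\le\rho\le2\alpha$ and $\beta\le\alpha/(2\sqrt n)\le\rho/4$. Since $\langle S,I\rangle=m$, Lemma 2.1 gives

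$$c^+\operatorname{tr}Y^+\le e^{\beta-\rho}c\operatorname{tr}Y+mn\lambda\le(1-\rho/4)c\operatorname{tr}Y+n^2\rho.$$

As $\sum\rho_k=\infty$, this proves (a).

Next, $\operatorname{tr}X_k$ is bounded and $\langle Y^+,X^\circ\rangle\le(1+\beta)\langle Y,X^\circ\rangle$. Together with the decrease of $c$, this gives

$$\delta_k=O\Big(\exp\Big(-\sum_{j<k}\frac{\alpha_j}{2\sqrt n}\Big)\Big),$$

which proves (b).

The linear map $X\mapsto(X_{NB},X_N)$ on $L$ has kernel $L_B$. So we can choose $\check X$ within distance $O(\|X_{NB}\|+\|X_N\|)=O(\sqrt{c\operatorname{tr}X})$ of $X$. Similarly, we can choose $\hat X\in L$ with $\hat X_N=X_N$ and $\|\hat X\|=O(c)$. The matrix $\hat X-\operatorname{diag}(0,X_N)$ has zero $N\times N$ block, so the second norm in (c) is $O(c\sqrt{\operatorname{tr}Y_B\operatorname{tr}Y})$. This is $O(\delta)$, by (a) and because $\operatorname{tr}Y_B\operatorname{tr}X\ge1$ implies $c\operatorname{tr}Y_B\le\delta^2$. □

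The next lemma is the global part of the argument. It shows that the iterates cannot stay in a boundary layer such as the one in §4.

LEMMA 5.2. *$\Theta_k\le0.1$ for infinitely many $k$.*

PROOF. Use lifting I, and put $t=\operatorname{tr}Y/m$. By the Cauchy–Schwarz inequality, $tc\ge m$. For $X^*\in L_B$ with $X_B^*\succ0$, define

$$\Psi(X,X^*)=\langle Y,X^*\rangle-b-\ln\det X_B^*+m\ln t+\ln\det X,\qquad V(X)=\min_{X^*}\Psi(X,X^*).$$

Since $\det(X^*+I/t)\ge t^{-m}\det X_B^*$, we have $\Psi\ge\sum(\mu-1-\ln\mu)$, where $\mu$ runs over the eigenvalues of $Y(X^*+I/t)$. As $\mu-1-\ln\mu\ge\mu/2-1$, it follows that $\Psi\ge0$ and $X^*+I/t\preceq2(1+\Psi)X$. Hence

$$\langle E,X^*+I/t\rangle\le2\beta(1+\Psi).\tag{5.1}$$

In one step, $t^+=t+h+\operatorname{tr}E/m$ and $\ln\det X^+\le\ln\det X+n\ln(1-\lambda)$. Also, by $tc\ge m$ and Bernoulli's inequality,

$$m\ln(1+h/t)\le m\ln\Big(1+\frac nm\,\frac\lambda{1-\lambda}\Big)\le-n\ln(1-\lambda).$$

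Therefore

$$\Psi(X^+,X^*)\le\Psi(X,X^*)+\langle E,X^*+I/t\rangle.\tag{5.2}$$

Fix a large index $i$, and let $X^*$ attain $V(X_i)$. Then

$$\langle Y_i,Z\rangle=\langle(X_B^*)^{-1},Z_B\rangle\qquad(Z\in L_B).\tag{5.3}$$

Let $k$ be the first index with $\sum_{i\le j<k}\alpha_j\ge12\sqrt n\ln n$, and define $\tau$ and $\mathcal E$ as in (2.3). Then $c_k\le n^{-24}c_i$, so

$$\zeta:=c_k\operatorname{tr}Y_i\le5n^{-22},\qquad\bar\beta:=\sum_{i\le j<k}\beta_j\le0.0121.$$

We have $mt_k=\operatorname{tr}Y_i+m\tau+\operatorname{tr}\mathcal E$, where $\operatorname{tr}Y_i\le\zeta t_k$ and $\operatorname{tr}\mathcal E\le\bar\beta mt_k$. Thus $\tau\ge t_k/2\ge t_j/2$ for all $j\le k$. By (5.1) and (5.2),

$$\langle\mathcal E,X^*+I/\tau\rangle\le2(e^{2\bar\beta}-1)(1+V(X_i))\le0.05(1+V(X_i)).\tag{5.4}$$

Put

$$a=\langle(X_B^*)^{-1},(X_k)_B\rangle,\qquad\Omega=a+\tau c_k+\langle Y_k,X^*+I/\tau\rangle-2n.$$

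We claim that $\Omega$ bounds both $V(X_k)$ and $\Theta_k$. Apply the inequality $\ln\det Z\le\operatorname{tr}(Z-I)$ to the scalar $t_k/\tau$ and to $\operatorname{diag}(X_B^*,I/\tau)^{-1}X_k$. This gives $\Psi(X_k,X^*)\le\Omega$. The same inequality gives $\Theta_k\le\tau c_k+\operatorname{tr}(Y_k)_N/\tau-2m$. This is at most $\Omega$, because $Y_B\succeq X_B^{-1}$ implies $a+\langle Y_k,X^*\rangle\ge2b$.

By (2.3) and (5.3),

$$\Omega=(a+\tau c_k-n)+\langle\mathcal E,X^*+I/\tau\rangle+\operatorname{tr}Y_i/\tau,\tag{5.5}$$

and the last term is at most $2\zeta$. Taking $Z=X_k$ in (2.3) gives $\langle Y_i,X_k\rangle\le n-\tau c_k$. Taking $Z=\check X$ in (5.3) gives $a\le(1+O(\delta_k))\langle(Y_i)_B,(X_k)_B\rangle$.

Now write $Y_i^{1/2}(I-C)X_k^{1/2}=Y_i^{1/2}X_k^{1/2}-Y_i^{1/2}CX_k^{1/2}$. The triangle inequality gives

$$\langle(Y_i)_B,(X_k)_B\rangle^{1/2}\le\langle Y_i,X_k\rangle^{1/2}+\langle(Y_i)_N,(X_k)_N\rangle^{1/2}\le\langle Y_i,X_k\rangle^{1/2}+\zeta^{1/2}.$$

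So the first term in (5.5) is at most $2\sqrt{n\zeta}+\zeta+O(\delta_k)$. Since $n\ge2$, we have $2\sqrt{n\zeta}+3\zeta<0.004$. With (5.4), we conclude that for large $i$

$$\max\{V(X_k),\Theta_k\}\le0.06+0.05\,V(X_i).$$

Iterating this over consecutive windows $[i,k]$ proves the lemma. □

PROOF OF THEOREM 5.1. Use lifting II. Write $X=TT^T$, where

$$T=\begin{pmatrix}X_B^{1/2}&0\\\Sigma^{1/2}\Gamma&\Sigma^{1/2}\end{pmatrix},\qquad T^{-1}=\begin{pmatrix}X_B^{-1/2}&0\\-\Gamma X_B^{-1/2}&\Sigma^{-1/2}\end{pmatrix}.$$

Here $\Sigma=Y_N^{-1}$ is the Schur complement of $X_B$. Put $q=\|\Gamma\|^2$. Then

$$\Theta=\big[m\ln(\operatorname{tr}X_N/m)-\ln\det X_N\big]+\ln\det(I+\Gamma\Gamma^T)\ge\ln(1+q).\tag{5.6}$$

Define

$$\hat D=\frac mcT^TST,\qquad R=\hat D-\operatorname{diag}(0,I),\qquad\eta=\frac{hc}m,\qquad\theta=\frac\eta{1-\eta}.$$

Then $X^+=T(I-\eta\hat D)T^T$, $\|\hat D\|\le m$ and $\eta\ge\alpha/(2m)$.

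*Step 1: decrease of $\Theta$.* Suppose that $k$ is large and $\Theta\le1/4$, so that $q\le1/3$. We have

$$T^{-1}\operatorname{diag}(0,X_N)T^{-T}=\begin{pmatrix}0&0\\0&I+\Gamma\Gamma^T\end{pmatrix},\qquad T^{-1}\operatorname{diag}(X_B,0)T^{-T}=\begin{pmatrix}I&-\Gamma^T\\-\Gamma&\Gamma\Gamma^T\end{pmatrix}.\tag{5.7}$$

Also $\langle S,X\rangle=\langle S,\hat X\rangle=c$ and $\langle S,\check X\rangle=0$. Put $w=\langle\hat D_N,\Gamma\Gamma^T\rangle=q+\langle R_N,\Gamma\Gamma^T\rangle$. By Lemma 5.1(c), these three equalities become

$$\operatorname{tr}R_B+\operatorname{tr}R_N=0,\qquad\operatorname{tr}R_N+w=O(\delta),\qquad\operatorname{tr}R_B-2\langle R_{NB},\Gamma\rangle+w=O(\delta).\tag{5.8}$$

It follows that $w=\langle R_{NB},\Gamma\rangle+O(\delta)$. Writing $w=2w-w$, we get

$$\begin{aligned}-\operatorname{tr}R_N&=2\langle R_{NB},\Gamma\rangle-q-\langle R_N,\Gamma\Gamma^T\rangle+O(\delta)\\&\le\tfrac43\|R_{NB}\|^2-\tfrac14q+\tfrac23\|R_N\|^2+\tfrac38q^2+O(\delta)\\&\le\tfrac23\|R\|^2-\tfrac18q+O(\delta).\end{aligned}\tag{5.9}$$

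The middle relation in (5.8) says that $\langle\hat D_N,I+\Gamma\Gamma^T\rangle=m+O(\delta)$, so $\|\hat D\|_2\ge2/3$. Since $\eta\|\hat D\|_2\le2\alpha$, we get $\eta\le3\alpha$ and $\eta\|R\|_2\le5\alpha$.

Now $c^+=c(1-\eta\|\hat D\|^2/m)$ and $\|\hat D\|^2=m+2\operatorname{tr}R_N+\|R\|^2$. Therefore

$$m\ln(c^+/c)\le m\ln(1-\eta)-\theta\big(2\operatorname{tr}R_N+\|R\|^2\big).$$

Taking Schur complements gives $\Sigma^+=(1-\eta)\Sigma^{1/2}(I-\theta Z)\Sigma^{1/2}$, where

$$Z=R_N+\eta R_{NB}(I-\eta R_B)^{-1}R_{BN}.$$

Here $\operatorname{tr}Z\le\operatorname{tr}R_N+\eta\|R\|^2$, $\|Z\|\le2\|R\|$ and $\theta\|Z\|_2\le1/2$. So

$$-\ln\det(I-\theta Z)\le\theta\operatorname{tr}Z+\theta^2\|Z\|^2\le\theta\big(\operatorname{tr}R_N+5\theta\|R\|^2\big).$$

Adding these estimates and using (5.9), we obtain

$$\Theta^+\le\Theta-\frac\theta8\big(\|R\|^2+q\big)+O(\alpha\delta).\tag{5.10}$$

*Step 2: $\Theta_k\to0$.* Start (5.10) at a sufficiently late index given by Lemma 5.2. By Lemma 5.1(b), we have $\Theta_k\le1/4$ from then on. Moreover, $\Theta_k$ converges and

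$$\sum\theta_k\big(\|R_k\|^2+q_k\big)<\infty.\tag{5.11}$$

Since $\sum\theta_k=\infty$, we have $\liminf\|R_k\|=0$. The equality $\langle S,I\rangle=m$ reads $\langle\hat D,T^{-1}T^{-T}\rangle=m^2/c$. With Lemma 5.1(a), it gives $c\operatorname{tr}Y_N\le m^2+5n^2\|R\|$. Hence $\Theta\le m\ln(c\operatorname{tr}Y_N/m^2)=O(\|R\|)$, and so $\Theta_k\to0$. By (5.6), $\Gamma_k\to0$ and $m\Sigma_k/c_k\to I$.

*Step 3: the iterates.* Let $X^*\in\mathcal O$, and put $\Xi=X_B^{-1/2}X_B^*X_B^{-1/2}$ and $\Pi=\binom I{-\Gamma}$. Then $T^{-1}X^*T^{-T}=\Pi\Xi\Pi^T$, and this matrix has trace $\langle Y,X^*\rangle\ge\operatorname{tr}\Xi$. Also $\hat D\Pi=R\Pi-\binom0\Gamma$. By Lemma 2.1(b),

$$\langle E,X^*\rangle\le2\eta^2\|\hat D\Pi\Xi^{1/2}\|^2\le4\eta^2\big(\|R\|^2+q\big)\langle Y,X^*\rangle.$$

By (5.11), the nondecreasing sequence $\langle Y_k,X^*\rangle$ is bounded. So $\langle Y_k,\cdot\rangle$ converges on $L_B$.

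The sequence $X_k$ is bounded. Any accumulation point $X'$ lies in $\mathcal O$, because $c/\operatorname{tr}X\le\delta^2\to0$. It has $X'_B\succ0$, because $X^\circ\preceq\langle Y_k,X^\circ\rangle X_k$. Since $Y_B=X_B^{-1/2}(I+\Gamma^T\Gamma)X_B^{-1/2}$, the limiting functional on $L_B$ is $Z\mapsto\langle(X_B')^{-1},Z_B\rangle$. Two accumulation points therefore satisfy

$$\langle(X_B')^{-1}-(X_B'')^{-1},X_B'-X_B''\rangle=0,$$

and so they coincide. This proves the assertion about $X_k$.

*Step 4: the dual estimates.* The matrix $\hat D$ is the orthogonal projection of $(m/c)T^TCT$ onto $T^{-1}LT^{-T}$. By Step 2, $(m/c)T^TCT\to\operatorname{diag}(0,I)$. By (5.7) and Lemma 5.1(c), the distance from $\operatorname{diag}(0,I)$ to that subspace tends to $0$. Hence $\hat D\to\operatorname{diag}(0,I)$. By Steps 2 and 3, $\sqrt{c/m}\,T^{-1}\to\operatorname{diag}(0,I)$. Therefore $S=(c/m)T^{-T}\hat DT^{-1}\to\operatorname{diag}(0,I)=S^a$. □

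**6. The behavior of the iterates without strict complementarity.** On general problems, no fixed step is small enough to recover the conclusion of Proposition 2.1.

THEOREM 6.1. *For a sequence of steps $\alpha_k\in(0,1)$, the following are equivalent.*

(a) *For every problem satisfying Assumption* 2.1 *and every interior starting point, $X_k$ converges to a point in the relative interior of the optimal face.*

(b) *$\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

PROOF. Assume (b), and use lifting I. Let $\bar\beta_i=\sum_{j\ge i}\beta_j$, which tends to $0$. Fix a large $i$ and let $k\ge i$. Let $\bar X$ be the point at time $\tau$ on the trajectory of Proposition 2.1 that starts at $X_i$. By (2.3),

$$\langle\bar X^{-1},X_k\rangle\le n,\qquad\langle Y_k,\bar X\rangle=n+\langle\mathcal E,\bar X\rangle.$$

Since $E_j\preceq\beta_jY_j$ and $\langle Y_j,\bar X\rangle$ is nondecreasing in $j$, we have $\langle\mathcal E,\bar X\rangle\le\bar\beta_i\langle Y_k,\bar X\rangle$. So the eigenvalues $\mu$ of $Y_k\bar X$ satisfy

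$$\sum(\mu+1/\mu-2)\le n\bar\beta_i/(1-\bar\beta_i).$$

The sequence $X_k$ is bounded, so $\sup_{k\ge i}\|X_k-\bar X\|\to0$ as $i\to\infty$. For each fixed $i$, the point $\bar X$ converges as $k\to\infty$, by Proposition 2.1. Hence $X_k$ converges. The limit lies in $\mathcal O$ by Lemma 2.1(a). It has maximal rank there, because $\langle Y_k,Z\rangle\le e^{\bar\beta_0}\langle Y_0,Z\rangle$ for all $Z\in\mathcal O$. This proves (a).

Conversely, suppose that $\sum\alpha_k<\infty$. The matrix (2.2) lies between $(1-\alpha)X$ and $(1+\alpha)X$, so the iterates stay away from the boundary and (a) fails.

Now suppose that $\sum\alpha_k^2=\infty$. Consider the problem of minimizing $z$ over the matrices

$$X=\operatorname{diag}\left(\begin{pmatrix}x&u\\u&z\end{pmatrix},u,x'\right)\succeq0$$

of trace one. Here $\mathcal O=\{u=z=0,\ x\ge0,\ x'\ge0\}$. Put $\varrho=u^2/(xz)\in(0,1)$. Solving $XSX\in L$ gives

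$$S=\operatorname{diag}\left(\begin{pmatrix}0&-y\\-y&1\end{pmatrix},2y,0\right),\qquad y=\frac{u}{x(1+3\varrho)}.$$

Use lifting II, and put $\eta=hz/(1+3\varrho)\ge\alpha/8$. Then $x'$ is constant, and

$$x^+=x\big(1-\eta\varrho(3\varrho-1)\big),\qquad u^+=u(1-2\eta\varrho),\qquad z^+=z\big(1-\eta(1+\varrho)\big).$$

Also $Y_{11}=1/(x(1-\varrho))$, $S_{11}=0$ and $E\succeq\tfrac12h^2SXS$. These give

$$Y_{11}^+\ge Y_{11}\big(1+\tfrac12\eta^2\varrho(1-\varrho)\big).\tag{6.1}$$

Suppose that the normalized iterates converge to a relative interior point of the optimal face. Since $x'$ is constant, $x_k$ has a finite positive limit. Since $Y_{11}$ is nondecreasing, $\varrho_k$ has a limit $\varrho_\infty\in[0,1]$. There are three cases.

- If $\varrho_\infty>1/3$, then $\sum\eta_k=\infty$ forces $x_k\to0$.
- If $0<\varrho_\infty\le1/3$, then (6.1) gives $Y_{11}\to\infty$, which forces $\varrho_\infty=1$.
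- If $\varrho_\infty=0$, note that $\varrho^+\ge\varrho(1-4\eta\varrho)/(1-\eta)\ge\varrho$ whenever $\varrho\le1/4$. So the positive sequence $\varrho_k$ is eventually nondecreasing.

Each case is contradictory. Hence (a) fails on this problem from every interior starting point. □
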